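# On the Curse of Memory in Linear Recurrent Networks: Short Proofs for Approximation and Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We give short proofs of the three main theorems of Li, Han, E and Li (2021) on continuous-time linear recurrent neural networks (RNNs). The exponential lower bound on the length of training plateaus follows from the nonnegativity of a square and the Cauchy–Schwarz inequality, with no Hessian and no linearization. Universal approximation follows from a nearest point in a Hilbert space, with no representation of functionals by measures. The approximation rate follows from Parseval's identity, with no appeal to Jackson's theorem. We also quantify the hypothesis on the initialization, and correct a factor in the published approximation rate.

## 1 Introduction

Recurrent neural networks have long been observed to learn poorly when the output depends on the distant past (Bengio et al., 1994). This raises a question of *approximation*, namely how wide a network must be to represent a given relationship. It also raises a question of *optimization*, namely how long training takes to find that network. Li, Han, E and Li (2021), hereafter LHEL, studied both for linear RNNs in continuous time and named the resulting difficulties the *curse of memory*.

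LHEL designate three theorems as main results. We reprove all three under their original numbers, using none of their lemmas.

Our contributions are:

1. We prove the plateau theorem (Theorem 5.1) in its precise form, with the same dependence on memory, width and threshold, from two elementary inequalities. This is the largest simplification. The original argument passes through three lemmas, three propositions and an asymptotic expansion of the trajectory.
2. We prove the universal approximation theorem (Theorem 4.1) and the rate theorem (Theorem 4.2) without the classical theorems that carry the original proofs.

| Theorem | Ingredients in LHEL | Ingredients here |
|---|---|---|
| 4.1 | Riesz–Markov–Kakutani, Jordan decomposition, Radon–Nikodym, Müntz–Szász | Nearest point in $L^2$, density of polynomials |
| 4.2 | Change of variable, Jackson's theorem | Change of variable, Parseval |
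| 5.1 | Tail estimates, classification of degenerate parameters, Hessian rank, Gershgorin, Weyl, linearization | One tail estimate, Cauchy–Schwarz |

One statement needs a correction. The printed rate in Theorem 4.2 contains a factor $1/\beta$ that makes it false for large $\beta$. We give a counterexample and prove the scale-invariant version, which implies the printed one for $\beta\le1$.

## 2 Related Work

We discuss earlier work on three subjects: the curse of memory, the tools for approximation, and slow gradient flows. The journal version of LHEL (Li et al., 2022) adds an inverse approximation theorem, which Wang et al. (2024) extend to nonlinear networks. Jiang et al. (2023) survey the area, and Song (2026) finds sharp state complexities for algebraic memory in forecast risk. We know of no later simplification of the three proofs. Our comparisons refer to the arXiv text of LHEL.

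For approximation, we keep LHEL's substitution $u=e^{-t}$ and their diagonal recurrent matrix, which come from the theory of exponential sums (Kammler, 1976). Proving universality by separation is in the spirit of Cybenko (1989). The last step of our proof of Theorem 4.1 is a variant of a lemma of Phelps (1960), which we prove directly; see also Cardwell (2006). Bounding a truncated Chebyshev series by Parseval's identity is standard in spectral methods (Canuto & Quarteroni, 1982).

For optimization, the observation that a distant memory interacts only exponentially weakly with the model is due to LHEL. We combine it with the energy method for slow motion of phase boundaries (Bronsard & Kohn, 1990; Grant, 1995; Otto & Reznikoff, 2007). Guckir Cakir & Promislow (2020) compare energy methods with spectral ones. What we add is that the RNN loss is, up to a constant, a square plus an exponentially flat term. The energy method therefore applies with no information about the set of minimizers or the curvature near it.

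## 3 Problem Formulation

**Continuous-time formulation.** Inputs belong to $\mathcal X=C_0(\mathbb R,\mathbb R^d)$, with norm $\|\boldsymbol x\|=\sup_t\|x_t\|_\infty$ and closed unit ball $B$. A target is a family $\{H_t:t\in\mathbb R\}$ of functionals on $\mathcal X$, and $\|H_t\|=\sup_B|H_t|$.

**Definition 3.1.** A family of continuous linear functionals is *admissible* if it has the following properties.

1. *Causal:* $H_t(\boldsymbol x)$ is determined by $(x_s)_{s\le t}$.
2. *Regular:* $H_t(\boldsymbol x(n))\to0$ whenever $\boldsymbol x(n)\in B$ and $x(n)_s\to0$ for almost every $s$.
3. *Time-homogeneous:* $H_t(\boldsymbol x)=H_0(x_{t+\cdot})$ for all $t$ and $\boldsymbol x$.

**Linear RNNs in continuous time.** The network $\dot h_t=Wh_t+Ux_t$ with readout $c^\top h_t$ computes

$$\hat H_t(\boldsymbol x)=\int_0^\infty c^\top e^{Ws}Ux_{t-s}\,ds .$$

Here $c\in\mathbb R^m$, $U\in\mathbb R^{m\times d}$, and $W\in\mathbb R^{m\times m}$ has its spectrum in the open left half-plane. We write $\hat{\mathcal H}_m$ for the set of these families and $\hat{\mathcal H}=\bigcup_m\hat{\mathcal H}_m$. Time shifts preserve $B$, so for an admissible target

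$$\sup_t\|H_t-\hat H_t\|=\|H_0-\hat H_0\|.\tag{1}$$

One family of networks suffices for approximation. Given a polynomial $p(u)=\sum_{j=1}^m p_ju^{j-1}$ with $p_j\in\mathbb R^d$, take $W=-\operatorname{diag}(1,\dots,m)$, $c=(1,\dots,1)^\top$, and let $U$ have rows $p_j^\top$. Then

$$\hat H_0(\boldsymbol x)=\int_0^\infty x_{-s}^\top\, e^{-s}p(e^{-s})\,ds=\int_0^1x_{\ln u}^\top\, p(u)\,du.\tag{2}$$

## 4 Approximation Theory

The first theorem says that every admissible target is a limit of networks. It is proved in Appendix A.

**Theorem 4.1 (Universal approximation).** *For every admissible $\{H_t\}$ and every $\epsilon>0$, some $\{\hat H_t\}\in\hat{\mathcal H}$ satisfies $\sup_t\|H_t-\hat H_t\|\le\epsilon$.*

The idea is that the inputs in $B$ with a large response form a convex set, which regularity keeps away from zero in $L^2$. A polynomial separates this set from zero, and a multiple of that polynomial defines the network.

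The kernel representation, which is LHEL's starting point, now comes as a consequence. For $\rho\in L^1([0,\infty);\mathbb R^d)$, the functional $\boldsymbol x\mapsto\int_0^\infty x_{-s}^\top\rho(s)\,ds$ has norm $\sum_i\|\rho_i\|_{L^1}$. To see this, test it on inputs in $B$ that converge almost everywhere to the signs of the components of $\rho(-\,\cdot)$. The kernels of the approximating networks are therefore Cauchy in $L^1$ as $\epsilon\to0$, and their limit $\rho$ satisfies

$$H_t(\boldsymbol x)=\int_0^\infty x_{t-s}^\top\rho(s)\,ds.\tag{3}$$

**Approximation rates.** Formula (3) extends $H_t$ to bounded measurable inputs. In particular, the response to the step input $e_i\mathbf 1_{\{t\ge0\}}$ is $y_i(t)=\int_0^t\rho_i(s)\,ds$ for $t\ge0$. The next theorem is proved in Appendix B.

**Theorem 4.2 (Approximation rates).** *Let $\{H_t\}$ be admissible, $\alpha\in\mathbb N_+$ and $\beta,\gamma>0$. Suppose that each $y_i$ belongs to $C^{\alpha+1}[0,\infty)$ and that*

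$$|y_i^{(k)}(t)|\le\gamma\beta^ke^{-\beta t},\qquad t\ge0,\quad k=1,\dots,\alpha+1.\tag{4}$$

*Then for every $m\ge1$ some $\{\hat H_t\}\in\hat{\mathcal H}_m$ satisfies*

$$\sup_t\|H_t-\hat H_t\|\le\frac{C(\alpha)\gamma d}{m^\alpha},\tag{5}$$

*where $C(\alpha)$ depends only on $\alpha$. Equivalently, if (4) holds with $\beta^{k-1}$ in place of $\beta^k$, the error is at most $C(\alpha)\gamma d/(\beta m^\alpha)$.*

LHEL's further hypothesis $e^{\beta t}y_i^{(k)}(t)=o(1)$ is not needed.

**Remark 4.1 (The factor $1/\beta$).** LHEL state the bound $C(\alpha)\gamma d/(\beta m^\alpha)$ under (4), although their computation uses the normalization $\beta^{k-1}$. For $\beta\le1$, their statement follows from (5). For unrestricted $\beta$ it is false.

Indeed, let $d=m=1$. Choose $\psi\in C_c^\infty(0,\infty)$ with $\int\psi=0$ and $\int|\psi|=2$, and set $\rho(t)=\beta\psi(\beta t)$. All of LHEL's hypotheses hold with

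$$\gamma=\max_{0\le j\le\alpha}\ \sup_{s\ge0}e^s|\psi^{(j)}(s)|,$$

which does not depend on $\beta$. The positive and negative parts of $\rho$ each have mass $1$, whereas a kernel of width one never changes sign. So the error is at least $1$ for every $\beta$, while the printed bound tends to zero as $\beta\to\infty$.

## 5 Energy Analysis of Optimization Dynamics

We now turn to training. Following LHEL, we take scalar white-noise input, an infinite horizon and a diagonal $W$. The parameter is $\theta=(a,w)\in\mathbb R^m\times(0,\infty)^m$, and the model and loss are

$$\hat\rho_\theta(t)=\sum_{i=1}^ma_ie^{-w_it},\qquad J_\omega(\theta)=\|\hat\rho_\theta-\bar\rho-\rho_{0,\omega}\|_{L^2[0,\infty)}^2 .$$

The short-term part of the target is $\bar\rho\in L^2[0,\infty)$. The long-term part is $\rho_{0,\omega}(t)=\rho_0(t-1/\omega)$, where $\rho_0\in L^2(\mathbb R)$ is bounded and tends to zero at $-\infty$. Thus $1/\omega$ is the length of the memory.

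**Dynamical analysis.** The loss is smooth. Let $\theta(\tau)$ be the maximal solution of $\theta'=-\nabla J_\omega(\theta)$ with $\theta(0)=\theta_0$, and define the hitting times

$$\tau_{\rm par}(\delta)=\inf\{\tau:\|\theta(\tau)-\theta_0\|_2>\delta\},\qquad
\tau_{\rm loss}(\delta)=\inf\{\tau:|J_\omega(\theta(\tau))-J_\omega(\theta_0)|>\delta\}.$$

If a set is empty, its infimum is read as the lifetime of the solution. We assume throughout that

$$|a_{0,i}|\le A,\qquad w_{0,i}\ge b>0,\qquad 0<\delta\le\min\{1,b/2\}.\tag{6}$$

Finally, put

$$\eta=\|\hat\rho_{\theta_0}-\bar\rho\|_{L^2[0,\infty)},\qquad K=2(A+1)\int_{\mathbb R}(2+|s|)\,e^{b|s|}\,|\rho_0(s)|\,ds .$$

The constant $K$ is finite whenever $\rho_0$ has sub-Gaussian tails. The following theorem is proved in Appendix C.1.

**Theorem 5.1 (Exponentially long plateaus).**

*(i) For fixed $m,A,b,\delta$, both hitting times tend to infinity as $(\eta,\omega)\to(0,0)$.*

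*(ii) Suppose that $K<\infty$. If $\omega\le\omega_0(m,b,K)$ and $\eta^2\le\delta e^{-b/\omega}$, then*

$$\tau_{\rm loss}(\delta)\ \ge\ \tau_{\rm par}(\delta)\ \ge\ \frac1{1+eK}\;\omega^2e^{b/\omega}\,\frac\delta{\sqrt m}.\tag{7}$$

This contains LHEL's Theorem 5.1 and its precise restatement, their Theorem C.1. Their bound is a constant times $\omega^2e^{b/\omega}\min\{\delta/\sqrt m,\ln(1+\delta)\}$, with $b$ denoted by $w_l^0$. We do not need their assumptions that $\rho_0\in C^2$ and that $\bar\rho$ is a sum of fewer than $m$ exponentials.

The mechanism is as follows. Near $\theta_0$ the short-term error can hardly fall, since it is nonnegative and already almost zero. The interaction with the long-term part is exponentially flat. So very little loss is available to be dissipated, and a gradient flow that dissipates little moves slowly.

**The hypothesis on the initialization.** LHEL assume $\hat\rho_{\theta_0}\approx\bar\rho$. They treat the case $\eta=0$ and then appeal to continuity, which gives an unspecified tolerance for each $\omega$. Theorem 5.1(ii) makes that tolerance explicit. One could also ask for a tolerance independent of $\omega$. Appendix C.2 proves that the plateau is exponentially long in that case too, with any exponent below $b$. That supplement is not used in the three main proofs.

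## 6 Conclusion

The three theorems behind the curse of memory follow from convexity, Parseval's identity and the dissipation of the loss. In particular, the lower bound on the plateau does not rely on degenerate weights or on the Hessian. It uses only the squared loss and the exponential decay in $t$ of $\nabla_\theta\hat\rho_\theta(t)$. We have not treated upper bounds on the escape time, for which finer information about the landscape may be needed.

## A Universal Approximation by Separation

We use two standard facts. A nonempty closed convex set in a Hilbert space has a point $g$ of least norm, and $\langle f,g\rangle\ge\|g\|^2$ for every $f$ in the set. Also, polynomials are dense in $L^2(0,1)$.

*Proof of Theorem 4.1.* For $\boldsymbol x\in\mathcal X$, define $\tilde x\in L^2((0,1);\mathbb R^d)$ by $\tilde x(u)=x_{\ln u}$. Then $\|\tilde x\|_{L^2}\le\sqrt d$ on $B$. Consider the convex set

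$$\mathcal K=\{\boldsymbol x\in B:H_0(\boldsymbol x)\ge\epsilon/3\}.$$

If it is empty, the zero network suffices.

Otherwise, we claim that the $L^2$-closure of $\{\tilde x:\boldsymbol x\in\mathcal K\}$ does not contain $0$. If it did, then after passing to a subsequence we would have $\boldsymbol x(n)\in\mathcal K$ with $x(n)_s\to0$ for almost every $s<0$. The inputs $e^{-n\max(s,0)}x(n)_s$ remain in $\mathcal K$ by causality, and tend to zero almost everywhere on $\mathbb R$. This contradicts regularity.

Let $g\ne0$ be the point of least norm in this closure. Choose a polynomial $p$ with $\sqrt d\,\|g-p\|_{L^2}<\|g\|_{L^2}^2$, and set $L(\boldsymbol x)=\langle\tilde x,p\rangle$. Then

$$L(\boldsymbol x)\ge\|g\|_{L^2}^2-\sqrt d\,\|g-p\|_{L^2}>0\qquad\text{for }\boldsymbol x\in\mathcal K .$$

So if $\boldsymbol x\in B$ and $L(\boldsymbol x)=0$, neither $\boldsymbol x$ nor $-\boldsymbol x$ lies in $\mathcal K$. In other words, $H_0$ has norm at most $\epsilon/3$ on $\ker L$.

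Pick $\boldsymbol z\in B$ with $L(\boldsymbol z)\ge\|L\|/2>0$. For any $\boldsymbol x\in B$, the input $\boldsymbol x-\frac{L(\boldsymbol x)}{L(\boldsymbol z)}\boldsymbol z$ lies in $\ker L$ and has norm at most $3$. Hence

$$\Big|H_0(\boldsymbol x)-\frac{H_0(\boldsymbol z)}{L(\boldsymbol z)}L(\boldsymbol x)\Big|\le\epsilon .$$

By (2), every multiple of $L$ is computed by a network, and (1) finishes the proof. ∎

## B Approximation Rates by Parseval's Identity

The error is an $L^1$ norm of kernels, so a mean-square estimate is enough. Below, $C$ denotes constants depending only on $\alpha$.

*Proof of Theorem 4.2.* The rescaling $\rho(t)\mapsto\lambda\rho(\lambda t)$ preserves $L^1$ distances. It maps the kernels of width $m$ onto themselves, through $(W,U)\mapsto(\lambda W,\lambda U)$. In (4) it replaces $(\beta,\gamma)$ by $(\lambda\beta,\gamma)$. We may therefore assume $\beta=\alpha+2$.

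Fix $i$, take $\rho_i=y_i'$, and set $q(u)=\rho_i(-\ln u)/u$ on $(0,1]$. With $D=d/dt$, repeated differentiation gives

$$q^{(k)}(u)=(-1)^ku^{-k-1}\big[(D+1)\cdots(D+k)\rho_i\big](-\ln u).$$

By (4), $|q^{(k)}(u)|\le C\gamma u^{\alpha+1-k}$ for $0\le k\le\alpha$. All these derivatives tend to zero as $u\to0$, so setting $q=0$ on $[-1,0]$ gives $q\in C^\alpha[-1,1]$. By the chain rule, $F(\varphi)=q(\cos\varphi)$ is an even, $2\pi$-periodic $C^\alpha$ function with $|F^{(\alpha)}|\le C\gamma$.

Let $\sum_{j\ge0}f_j\cos j\varphi$ be the Fourier series of $F$. Since $\cos j\varphi$ is a polynomial of degree $j$ in $\cos\varphi$, the terms with $j<m$ sum to $P_i(\cos\varphi)$ for a polynomial $P_i$ of degree less than $m$. Parseval's identity gives

$$\int_0^\pi|F(\varphi)-P_i(\cos\varphi)|^2d\varphi=\frac\pi2\sum_{j\ge m}f_j^2\le\frac{\pi}{2m^{2\alpha}}\sum_{j\ge1}j^{2\alpha}f_j^2=\frac1{m^{2\alpha}}\int_0^\pi|F^{(\alpha)}|^2d\varphi .$$

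Substituting $e^{-t}=u=\cos\varphi$ and applying Cauchy–Schwarz, we obtain

$$\int_0^\infty|\rho_i(t)-e^{-t}P_i(e^{-t})|\,dt=\int_0^1|q-P_i|\,du\le\int_0^\pi|F(\varphi)-P_i(\cos\varphi)|\,d\varphi\le\frac{C\gamma}{m^\alpha}.$$

Take $p=(P_1,\dots,P_d)$ in (2), sum over $i$, and apply (1). ∎

## C Energy Analysis of Optimization Dynamics

### C.1 The Curse of Memory in Optimization

The first lemma is the classical inequality behind the energy method.

**Lemma C.1.** *Along the flow, $J_\omega$ is nonincreasing, and for $S\le T$,*

$$\|\theta(T)-\theta(S)\|_2^2\le(T-S)\,\big[J_\omega(\theta(S))-J_\omega(\theta(T))\big].$$

*Proof.* We have $\frac d{d\tau}J_\omega(\theta)=-\|\theta'\|_2^2$, and Cauchy–Schwarz gives $\big\|\int_S^T\theta'\big\|_2^2\le(T-S)\int_S^T\|\theta'\|_2^2$. ∎

The second lemma bounds how far the loss can fall near $\theta_0$. For $0<r\le\delta$, put

$$\Lambda(r)=2(A+1)\sqrt m\int_0^\infty(1+t)\,e^{-(b-r)t}\,|\rho_0(t-1/\omega)|\,dt .$$

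**Lemma C.2.** *If $\|\theta-\theta_0\|_2\le r\le\delta$, then $J_\omega(\theta_0)-J_\omega(\theta)\le\eta^2+r\Lambda(r)$.*

*Proof.* Expanding the square gives

$$J_\omega=\bar J-G+\text{const},\qquad\bar J(\theta)=\|\hat\rho_\theta-\bar\rho\|_{L^2}^2,\qquad G(\theta)=2\langle\hat\rho_\theta,\rho_{0,\omega}\rangle_{L^2}.\tag{8}$$

On the ball of radius $r$ about $\theta_0$, (6) gives $|a_i|\le A+1$ and $w_i\ge b-r$. Hence

$$\|\nabla_\theta\hat\rho_\theta(t)\|_2^2=\sum_{i=1}^m(1+a_i^2t^2)e^{-2w_it}\le m(A+1)^2(1+t)^2e^{-2(b-r)t}.$$

So $\|\nabla G\|_2\le\Lambda(r)$ on the ball, and $G(\theta)-G(\theta_0)\le r\Lambda(r)$. Finally, $\bar J(\theta_0)-\bar J(\theta)\le\eta^2$ because $\bar J\ge0$. ∎

*Proof of Theorem 5.1.* For $r\le\delta$, the closed ball of radius $r$ about $\theta_0$ is a compact subset of the parameter domain, so the solution cannot cease to exist inside it. If $\tau_{\rm par}(r)$ is finite, the solution is at distance exactly $r$ from $\theta_0$ at that time. The two lemmas then give

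$$\tau_{\rm par}(\delta)\ge\tau_{\rm par}(r)\ge\frac{r^2}{\eta^2+r\Lambda(r)},\tag{9}$$

where $r^2/0=\infty$. Since the loss is nonincreasing, Lemma C.2 also gives

$$\tau_{\rm loss}(\delta)\ge\tau_{\rm par}(\delta)\qquad\text{whenever }\ \eta^2+\delta\Lambda(\delta)\le\delta.\tag{10}$$

(i) By dominated convergence, $\Lambda(\delta)\to0$ as $\omega\to0$. Apply (9) with $r=\delta$, and then (10).

(ii) Let $\omega\le1$ and substitute $t=s+1/\omega$ in the definition of $\Lambda$. Since $1+t\le(2+|s|)/\omega$ and $e^{-(b-r)s}\le e^{b|s|}$, we get

$$\Lambda(r)\le K\sqrt m\,\omega^{-1}e^{-(b-r)/\omega}.\tag{11}$$

Choose $r=\delta\omega$, so that $e^{r/\omega}\le e$. Then

$$\eta^2+r\Lambda(r)\le(1+eK)\sqrt m\,\delta e^{-b/\omega},$$

and (9) yields the second inequality in (7). The first follows from (10), because

$$\eta^2+\delta\Lambda(\delta)\le\delta\big(e^{-b/\omega}+K\sqrt m\,\omega^{-1}e^{-b/(2\omega)}\big)\le\delta$$

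once $\omega\le\omega_0(m,b,K)$. ∎

### C.2 Supplement: A Tolerance Independent of the Memory

This subsection goes beyond the continuity argument of LHEL. It uses the gradient inequality of Łojasiewicz (1965), together with his way of bounding the length of a trajectory. The inequality states that if $f$ is real analytic near $z$ and $f(z)=0$, then $\|\nabla f\|_2\ge\kappa|f|^\nu$ near $z$, for some $\kappa>0$ and $\nu\in(0,1)$.

**Proposition C.3.** *Fix $m,\bar\rho,\rho_0,\delta$ and a compact set $Q$ of initializations satisfying (6). Suppose that $K<\infty$, and let $0<c_0<b$. There are $\eta_0,\omega_0>0$ such that*

$$\tau_{\rm loss}(\delta)\ge\tau_{\rm par}(\delta)\ge e^{c_0/\omega}$$

*whenever $\theta_0\in Q$, $\eta\le\eta_0$ and $\omega\le\omega_0$.*

*Proof.* Fix $0<r\le\delta$ with $r<b-c_0$. Let $N$ be the closed $r$-neighborhood of $Q$, and write $\Lambda=\Lambda(r)$. The function $\bar J$ in (8) is real analytic, since it is built from rational functions and the Laplace transform of $\bar\rho$. Cover its zeros in $N$ by finitely many neighborhoods on which the gradient inequality holds. By compactness, there are $\kappa>0$ and $\nu,\sigma\in(0,1)$ with

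$$\|\nabla\bar J\|_2\ge\kappa\bar J^\nu\qquad\text{on }N\cap\{\bar J\le\sigma\}.$$

Choose $\eta_0$ so that $\eta_0^2\le\min\{\sigma,\delta/2\}$ and $3\eta_0^{2(1-\nu)}/(\kappa(1-\nu))\le r/2$. For small $\omega$, (10) and (11) then give $\tau_{\rm loss}(\delta)\ge\tau_{\rm par}(\delta)$.

We may assume that $T=\tau_{\rm par}(r)$ is finite. Let $S$ be the first time in $[0,T]$ at which $\|\nabla\bar J\|_2\le2\Lambda$, with $S=T$ if there is none. On $[0,S)$ we have $\bar J>0$ and $\theta'=-\nabla\bar J+\nabla G$, where $\|\nabla G\|_2\le\frac12\|\nabla\bar J\|_2$. So $\bar J$ decreases and stays at most $\sigma$, and

$$-\frac{d\bar J}{d\tau}\ge\frac12\|\nabla\bar J\|_2^2\ge\frac13\|\nabla\bar J\|_2\,\|\theta'\|_2\ge\frac\kappa3\,\bar J^\nu\,\|\theta'\|_2 .$$

Dividing by $\bar J^\nu$ and integrating gives $\|\theta(S)-\theta_0\|_2\le r/2$. Hence $S<T$, and the definition of $S$ gives

$$\bar J(\theta(S))\le\bar J(\theta(S))^\nu\le2\Lambda/\kappa .$$

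Between times $S$ and $T$ the parameter moves by at least $r/2$, while by (8) the loss falls by at most $2\Lambda/\kappa+2r\Lambda$. Lemma C.1 yields

$$r^2/4\le2T\Lambda\,(1/\kappa+r).$$

By (11) and $b-r>c_0$, it follows that $\tau_{\rm par}(\delta)\ge T\ge e^{c_0/\omega}$ for all sufficiently small $\omega$. ∎
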